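# Thompson Sampling in Function Spaces via a Single Gaussian Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bound of Oliveira, Wang, Chai and Bonilla for Thompson sampling with a linear functional of a Gaussian random operator. On a finite search space $\mathcal S$, the Bayesian regret after $T$ rounds is at most the expected maximum of $|\mathcal S|^T$ centered Gaussian variables, one for each sequence of queries. Each has variance at most a constant times the maximum information gain $\gamma_{f,T}$. The textbook estimate for a Gaussian maximum then gives regret $O(\sqrt{T\gamma_{f,T}\log|\mathcal S|})$. The proof needs no confidence bounds, tail estimates or Cauchy–Schwarz inequality, and it covers arbitrary kernels and vector-valued observations directly.

## 1 Introduction

Many design problems ask for an input function, such as a permeability field, that makes the output of an expensive simulator as good as possible. Oliveira et al. [1] model this as the search for

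$$a^*\in\operatorname*{argmax}_{a\in\mathcal S} f(G_*(a)),$$

with an unknown operator $G_*$ and a known functional $f$. They apply Thompson sampling, using trained neural operators as approximate draws from a Gaussian process (GP) posterior. Their main guarantee [1, Prop. 2] states that, with exact draws and a linear $f$, the Bayesian cumulative regret is $O(\sqrt{T\gamma_{f,T}})$.

Their proof invokes the scalar theorem of Takeno et al. [2, Thm. 3.1] and argues that its proof extends to vector observations. That proof standardizes the posterior draw at the selected point, which is no longer Gaussian because of the selection. It proves a simultaneous confidence bound at every level and converts it into a second-moment bound for the positive part of the standardized draw. It then uses the Cauchy–Schwarz and Jensen inequalities to separate these draws from the posterior variances, whose sum is bounded by the information gain.

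We keep the variance sum and avoid the other estimates. A Gaussian posterior covariance depends on where the queries were made, but not on what was observed. We can therefore write down, *in advance and for every query sequence*, the total amount by which the draws would exceed the posterior means along that sequence. Each total is exactly Gaussian, and the regret is the expected total along the sequence that the algorithm takes. Hence

$$\text{regret}\ \le\ \sqrt{2\times(\text{largest variance})\times\log(\text{number of sequences})}.$$

The largest variance is $O(\gamma_{f,T})$, and the logarithm is $T\log|\mathcal S|$.

## 2 Related work

**Bayesian regret of Thompson sampling.** Russo and Van Roy [3] analyzed GP Thompson sampling through upper confidence bounds. Takeno et al. [2] removed a factor $\sqrt{\log T}$ on finite domains, and theirs is the closest work to ours. We start from the same one-round identity, Eq. (5) below. Kalkanlı and Özgür [4] and Zhu et al. [5] treat the linear-Gaussian case, and Takeno and Iwazaki [6] bound the second moment of the regret. Both of these recent analyses [5, 6] use confidence bounds and Cauchy–Schwarz. Rates of order $\sqrt T$ for a fixed finite set of actions go back to [7, 8].

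**Gaussian maxima.** Bounding an expected maximum by a sum of exponential moments is standard [9, Sec. 2.5]. Russo and Zou [10] use exponential moments to control selection bias. O'Donoghue and Lattimore [11] apply them to Thompson sampling, with a maximum over actions in each round. Our contribution is the reduction to one maximum over whole query sequences (Proposition 1), which we have not seen elsewhere.

**Information gain.** The bound on a sum of posterior variances by a log-determinant is due, for GPs, to Srinivas et al. [12, Lems. 5.3 and 5.4]. Lemma 1 is their argument in geometric form, where vector observations only turn one equality into an inequality.

## 3 Preliminaries

**Problem formulation.** We use the setting of [1, Prop. 2]. The search space $\mathcal S$ is finite, and $G_*\sim\mathcal{GP}(0,K)$ takes values in a Hilbert space $\mathcal U$. A query $a_t\in\mathcal S$ returns

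$$y_t=HG_*(a_t)+\xi_t\in\mathbb R^m,$$

where $H$ is a bounded linear observation operator. The noise vectors $\xi_t\sim\mathcal N(0,\lambda I)$, with $\lambda>0$, are independent of one another and of $G_*$. The objective is $f=\tilde f\circ H$, with $\tilde f$ linear. In [1], $K$ is the infinite-width kernel of a neural operator. Here it may be any covariance kernel.

Write $h(a):=f(G_*(a))$. This is a centered Gaussian vector in $\mathbb R^{\mathcal S}$ with covariance $k_f=f^{\mathsf T}Kf$. Set

$$\kappa:=\max_{a\in\mathcal S}k_f(a,a),\qquad \tau:=\operatorname{Var}\tilde f(\xi_t)=\lambda\|\tilde f\|^2 .$$

If $\kappa=0$ there is no regret, so we assume $\kappa>0$. Then $\tilde f\ne0$ and $\tau>0$.

**Gaussian posteriors.** A *design* is a deterministic sequence $x=(x_1,\dots,x_T)\in\mathcal S^T$. Its observations are $y^x_t:=HG_*(x_t)+\xi_t$, and we put

$$C^x_t:=\operatorname{Cov}(h\mid y^x_1,\dots,y^x_t).$$

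By joint Gaussianity, this matrix is deterministic and depends only on $x_1,\dots,x_t$.

Now let $\mathbf a=(a_1,\dots,a_T)$ be chosen adaptively. An algorithm's choices depend on $G_*$ only through past observations, so they add no factor to the likelihood in Bayes' rule. The posterior of $h$ after $t$ rounds is therefore $\mathcal N(\mu_t,C^{\mathbf a}_t)$, where $\mu_t$ denotes the posterior mean.

**Thompson sampling.** In round $t$, the algorithm uses fresh randomness to draw $G_t$ from the posterior of $G_*$ given the preceding $t-1$ rounds. It queries a maximizer $a_t$ of $g_t:=f\circ G_t$ on $\mathcal S$, with any tie-breaking rule.

## 4 Thompson sampling along fixed designs

Given the past, $g_t$ has law $\mathcal N(\mu_{t-1},C^{\mathbf a}_{t-1})$. We can thus write

$$g_t=\mu_{t-1}+(C^{\mathbf a}_{t-1})^{1/2}w_t, \tag{1}$$

with independent standard Gaussian vectors $w_1,\dots,w_T\in\mathbb R^{\mathcal S}$. This representation exists however the draws are implemented (Remark 1). Using these same vectors for every design $x\in\mathcal S^T$, define

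$$X_x:=\sum_{t=1}^T\big((C^x_{t-1})^{1/2}w_t\big)(x_t). \tag{2}$$

For fixed $x$ the coefficients are deterministic, so

$$X_x\sim\mathcal N\Big(0,\ \sum_{t=1}^T s^x_t\Big),\qquad s^x_t:=C^x_{t-1}(x_t,x_t). \tag{3}$$

## 5 Theoretical results

**Bayesian regret.** The quantity to be bounded is

$$R_T:=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\mathcal S}h(a)-h(a_t)\Big).$$

**Information gain.** With $K_x:=[k_f(x_i,x_j)]_{i,j=1}^T$, the maximum information gain of $k_f$ is

$$\gamma_{f,T}:=\max_{x\in\mathcal S^T}\tfrac12\log\det(I+\tau^{-1}K_x).$$

Appendix B shows that the $O(\sqrt{T\gamma_{f,T}})$ bound also holds under the other conventions for this quantity that appear in [1]. Both results below are proved in Appendix A.

**Proposition 1.** *Thompson sampling satisfies $R_T=\mathbb E X_{\mathbf a}\le\mathbb E\max_{x\in\mathcal S^T}X_x$.*

The right-hand side involves neither the observations nor the algorithm's decisions. Estimating it gives the theorem of [1], with explicit constants.

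**Proposition 2.** *In the setting of Section 3, let $c:=2\kappa/\log(1+\kappa/\tau)$. For every $T\ge1$,*

$$R_T\le\sqrt{2c\,T\,\gamma_{f,T}\log|\mathcal S|}. \tag{4}$$

*In particular, $R_T\in O(\sqrt{T\gamma_{f,T}})$.*

The shorter proof loses nothing in the constants. For scalar observations and $\kappa=1$, the bound of [2] is Eq. (4) with $2\log|\mathcal S|$ replaced by the slightly larger $2+2\log(|\mathcal S|/2)$.

## 6 Conclusion

The regret bound for Thompson sampling in function spaces is an instance of the bound on the expected maximum of finitely many Gaussians.

**Discussion.** The proof explains both factors in the rate. The information gain measures the variance along one query sequence, and $T\log|\mathcal S|$ is the cost of choosing the sequence adaptively. No extra $\log T$ appears, because no failure probability has to be divided among the rounds.

**Limitations.** As in [1, Prop. 2], we assume a finite search space, a linear functional, a correct prior and exact posterior draws. How well a trained neural operator approximates such a draw is a separate question, which we do not address.

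## References

[1] R. Oliveira, X. Wang, K. M. A. Chai and E. V. Bonilla. Thompson sampling in function spaces via neural operators. *NeurIPS*, 2025. arXiv:2506.21894.

[2] S. Takeno, Y. Inatsu, M. Karasuyama and I. Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*, 2024. arXiv:2311.03760.

[3] D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39(4), 2014.

[4] C. Kalkanlı and A. Özgür. An improved regret bound for Thompson sampling in the Gaussian linear bandit setting. *ISIT*, 2020.

[5] Y. Zhu, J. C. Duchi and B. Van Roy. Prior diffusiveness and regret in the linear-Gaussian bandit. arXiv:2601.02022, 2026.

[6] S. Takeno and S. Iwazaki. On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276, 2026.

[7] S. Bubeck and C.-Y. Liu. Prior-free and prior-dependent regret bounds for Thompson sampling. *NeurIPS*, 2013.

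[8] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

[9] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[10] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[11] B. O'Donoghue and T. Lattimore. Variational Bayesian optimistic sampling. *NeurIPS*, 2021. arXiv:2110.15688.

[12] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

# Appendix

Appendix A contains the complete proof. Appendix B compares definitions of the information gain and is not needed for Eq. (4).

## A Theoretical analysis

### A.1 Auxiliary result

**Lemma 1.** *For every design $x$, we have $\operatorname{Var}X_x\le c\,\gamma_{f,T}$.*

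*Proof.* Regard $z_t:=\tilde f(y^x_t)=h(x_t)+\tilde f(\xi_t)$, for $1\le t\le T$, as vectors in $L^2$. Their Gram matrix is $K_x+\tau I$.

Gaussian conditioning is orthogonal projection, so the squared distance from $z_t$ to the span of the coordinates of $y^x_1,\dots,y^x_{t-1}$ is $s^x_t+\tau$. This span contains $z_1,\dots,z_{t-1}$. Since a Gram determinant is the product of the squared Gram–Schmidt lengths,

$$\prod_{t=1}^T(s^x_t+\tau)\le\prod_{t=1}^T\operatorname{dist}\big(z_t,\operatorname{span}(z_1,\dots,z_{t-1})\big)^2=\det(K_x+\tau I).$$

Hence $\sum_t\frac12\log(1+s^x_t/\tau)\le\gamma_{f,T}$. As $0\le s^x_t\le\kappa$, concavity of the logarithm gives $s^x_t\le\frac c2\log(1+s^x_t/\tau)$. Sum over $t$ and use Eq. (3). ∎

### A.2 Regret bound

*Proof of Proposition 1.* The vectors $g_t$ and $h$ have the same law, so $\mathbb E\max h=\mathbb E\max g_t=\mathbb E g_t(a_t)$. Given the past, $a_t$ is independent of $h$, so $\mathbb Eh(a_t)=\mathbb E\mu_{t-1}(a_t)$. Subtracting,

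$$\mathbb E[\max h-h(a_t)]=\mathbb E[(g_t-\mu_{t-1})(a_t)]. \tag{5}$$

By Eqs. (1) and (2), $\sum_t(g_t-\mu_{t-1})(a_t)=X_{\mathbf a}\le\max_xX_x$. ∎

*Proof of Proposition 2.* Put $v:=c\,\gamma_{f,T}>0$. For $\eta\ge0$, Proposition 1, Jensen's inequality, Eq. (3) and Lemma 1 give

$$e^{\eta R_T}\le\mathbb E\,e^{\eta X_{\mathbf a}}\le\sum_{x\in\mathcal S^T}\mathbb E\,e^{\eta X_x}\le|\mathcal S|^T e^{\eta^2v/2}.$$

Taking $\eta=R_T/v$ yields $R_T^2\le2vT\log|\mathcal S|$. ∎

**Remark 1.** To obtain Eq. (1) for an arbitrary exact sampler, let $B:=(C^{\mathbf a}_{t-1})^{1/2}$, with pseudoinverse $B^+$. Set

$$w_t:=B^+(g_t-\mu_{t-1})+(I-B^+B)w_t',$$

where $w'_t$ is an auxiliary independent standard Gaussian vector. Given the past, including $w_1,\dots,w_{t-1}$, the vector $w_t$ has law $\mathcal N(0,I)$, so the $w_t$ are independent. Also $Bw_t=g_t-\mu_{t-1}$, because this difference lies in the range of $B$ almost surely.

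**Remark 2.** The proof applies to any positive-definite noise covariance, with $\tau:=\operatorname{Var}\tilde f(\xi_t)$. It also allows initial data at fixed inputs: add them to the conditioning that defines $C^x_t$ and to the larger span in Lemma 1.

## B Other definitions of the information gain

Three variants of $\gamma_{f,T}$ occur in the appendix of [1]. The bound $R_T\in O(\sqrt{T\gamma_{f,T}})$ holds for each.

**Noise level $\lambda$ in place of $\tau$.** For $r,u\ge0$ we have $\log(1+ru)\le\max(1,r)\log(1+u)$. Apply this with $r=\lambda/\tau$ to the eigenvalues of $\lambda^{-1}K_x$. It shows that our $\gamma_{f,T}$ is at most $\max(1,\lambda/\tau)$ times the gain at noise level $\lambda$.

**Information in the full vectors.** By data processing,

$$\tfrac12\log\det(I+\tau^{-1}K_x)=\mathrm I(h;z_1,\dots,z_T)\le \mathrm I(h;y^x_1,\dots,y^x_T).$$

Our $\gamma_{f,T}$ is therefore no larger than the gain from the vector observations.

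**Designs without repetition.** If the maximum runs only over subsets of $\mathcal S$, the gain stays between two positive constants, and the claim becomes $R_T\in O(\sqrt T)$. This also follows from Proposition 1.

Let $n:=|\mathcal S|$ and $b:=\max(\kappa,2\tau)$. If round $t$ is the $j$-th visit of the design $x$ to the point $x_t$, then $s^x_t\le b/j$. This is clear for $j=1$. For $j\ge2$, the average of the earlier $z_i$ at that point estimates $h(x_t)$ with mean squared error $\tau/(j-1)\le b/j$, and the posterior mean does at least as well. Thus

$$\sum_{t=1}^T(s^x_t)^{2/3}\le n\,b^{2/3}\sum_{j=1}^Tj^{-2/3}\le3n\,b^{2/3}T^{1/3}.$$

The $t$-th term of Eq. (2) is at most $\sqrt{s^x_t}\,\|w_t\|$, so Hölder's inequality gives

$$\max_xX_x\le\big(3n\,b^{2/3}T^{1/3}\big)^{3/4}\Big(\sum_{t=1}^T\|w_t\|^4\Big)^{1/4}.$$

Since $\mathbb E\|w_t\|^4=n(n+2)\le3n^2$, Proposition 1 and Jensen's inequality yield $R_T\le3n^{5/4}\sqrt{bT}$. ∎
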